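# The Complexity of Near-Optimal Assembly of Modular Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the optimal assembly problem, $n$ given components that fail independently are placed in a monotone system so as to maximize its reliability. The known exact theory concerns series modules. We consider series-parallel systems of arbitrary depth. For a fixed number of component types and a fixed tolerance, we show that the components can be sorted into $\exp(O(\sqrt{\log n}))$ quality grades without losing near-optimality, and that $\exp(\Omega(\sqrt{\log n}))$ grades may be needed. A near-optimal assembly can consequently be found in time $\exp(\exp(O(\sqrt{\log n})))$, times a polynomial in the input length. If $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, this is best possible up to the constant in the second exponent, and the approximation problem is neither polynomially solvable nor NP-hard. The time remains $\exp(n^{o(1)})$ for $n^{o(1)}$ types and for systems composed from arbitrary monotone functions of $n^{o(1)}$ arguments. Without either one of these two restrictions, approximation is NP-hard.

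## 1. Introduction

Consider a system with $n\geqslant2$ *positions*, each to be occupied by one component, and suppose that the system is organized in nested modules in the sense of Birnbaum and Esary [2]. Formally, the positions are the leaves of a rooted tree whose nodes are called *modules*. Each module is either *operative* or *failed*. An internal node has at least two and at most $b$ children, and its state is a given monotone Boolean function of their states. We call $b$ the *width* of the system. A *series-parallel* system is one that is built by series and parallel connections, nested to any depth. Such connections can be made two at a time, so these systems have width 2.

Positions and components come in $t$ *types*, with as many components as positions of each type. Every component has a known failure probability, and components fail independently. An *assembly* is a one-to-one assignment of the components to positions of their own type. Let $Q(x)$ be the probability that the system fails when position $i$ fails with probability $x_i$, and let $Q^*$ be the minimum of $Q(x)$ over the vectors $x$ that arise from assemblies. The *optimal assembly problem* is to attain the reliability $R^*=1-Q^*$. For $0<\varepsilon<1$, we call an assembly *$\varepsilon$-optimal* if its vector satisfies

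$$Q(x)\leqslant e^{\varepsilon}(Q^*)^{1-\varepsilon}. \tag{1.1}$$

Such an assembly has reliability at least $R^*-3\varepsilon$. The condition also remains informative for highly reliable systems, where it bounds the relative error in $\ln(1/Q^*)$.

The problem goes back to Derman, Lieberman and Ross [4]. For a monotone system of $p$ series modules, Hwang and Rothblum [9] proved that some optimal assembly serves the modules one after another, each taking the best remaining components. Their polytope approach [10] reduces the problem to $p!$ candidates even when the sizes of the modules are only bounded. This solves the problem when $p$ is small. With parallel modules the picture changes. A series connection of parallel modules should be balanced [5], and balancing them exactly contains the 3-Partition problem [7]. Heuristics for this two-level case are studied in [1, 12], and heuristics for general systems in [14]. We know of no earlier result that determines how well nested systems can be assembled in less than exponential time.

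The natural approach is to round the failure probabilities to a few values and apply dynamic programming. The obstacle is *amplification*, which was discovered by Moore and Shannon [11] and quantified by Valiant [13] and Boppana [3]. For a constant $c>0$, a change of $n^{-c}$ in all the probabilities can take the reliability of a series-parallel system from nearly 1 to nearly 0. Rounding that is justified by continuity alone therefore needs a number of values that is a power of $n$.

In this paper we show that far fewer values suffice if the components are rearranged as they are rounded. An $\varepsilon$-optimal assembly survives when the components are sorted into

$$\left(\frac{b\,t\,e^{\sqrt{\ln n}}}{\varepsilon}\right)^{O(1)} \tag{1.2}$$

suitable grades, each component being treated as the worst of its grade (Theorem 5.1). This yields a deterministic algorithm whose time is exponential in (1.2) and polynomial in the input length (Theorem 5.2). The algorithm also accommodates the size bounds of [10].

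The term $e^{\sqrt{\ln n}}$ is inherent in the problem. For a constant $c>0$, there are series-parallel systems with one type and $R^*\geqslant0.99$ in which every sorting into $e^{c\sqrt{\ln n}}$ grades lowers the optimum to at most $0.01$ (Theorem 6.3). For the corresponding bound on time we assume that $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. This means that for some $c>0$, some problem in NP has no deterministic algorithm with time $\exp(O(N^c))$ on inputs of length $N$. Under this assumption, for fixed $t$ and fixed $\varepsilon\leqslant1/4$, the time needed to assemble series-parallel systems $\varepsilon$-optimally is

$$\exp\left(\exp\left(\Theta(\sqrt{\ln n})\right)\right),$$

apart from a polynomial in the input length (Theorem 6.4). If $b$ or $t$ is unrestricted, the approximation problem is NP-hard.

Section 2 introduces gradings and solves the graded problem, and Section 3 collects preliminaries on perturbations of probabilities. Section 4 contains the main step: in any set of positions, a substantial fraction can have their failure probabilities doubled at little cost. The upper and lower bounds are derived in Sections 5 and 6, respectively, and Section 7 discusses their scope.

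## 2. The Graded Assembly Problem

For a module $v$, let $n(v)$ be its number of positions and $q_v$ its failure probability. Modules are *disjoint* if they share no position. The states of pairwise disjoint modules are independent, and $Q$ depends on their positions only through their failure probabilities. As a function of each of these, $Q$ is affine and nondecreasing, with values in $[0,1]$. So, if the failure probability of one module changes from $q$ to $q'$, the new value $Q'$ satisfies

$$|Q'-Q|\leqslant|q'-q|,\qquad\text{and}\qquad Q'\leqslant(q'/q)\,Q\quad\text{when } 0<q\leqslant q'. \tag{2.1}$$

If $w$ is a child of $v$, then

$$q_v=f+c\,q_w, \tag{2.2}$$

where $f$ and $c$ are the probabilities of two events determined by the other children of $v$. The first is that $v$ fails whatever the state of $w$, and the second is that $v$ fails exactly when $w$ does.

When $Q(x)>0$, define the *score* of $x$ by

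$$\Phi(x)=1+\ln(1/Q(x))\geqslant1.$$

If $Q^*>0$ and $\Phi^*$ is the optimal score, then (1.1) says that $\Phi(x)\geqslant(1-\varepsilon)\Phi^*$. By convexity it implies $Q(x)\leqslant Q^*e^{\varepsilon\Phi^*}\leqslant Q^*(1+\varepsilon e^{\Phi^*})=Q^*+e\varepsilon$.

List the components of each type in nondecreasing order of failure probability. A *grading* divides these lists into intervals, called *grades*. In the corresponding *graded problem*, the failure probability of each component is replaced by the largest one in its grade. Every assembly is at least as reliable in the original problem as in the graded one.

In statements about algorithms, the probabilities are rational, and the Boolean functions are given in a form that can be evaluated in polynomial time. We write $I$ for the length of the input.

**PROPOSITION 2.1.** *A graded problem with at most $G$ grades can be solved exactly in time $(n+1)^{O(bG)}I^{O(1)}$.*

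*Proof.* For a module $v$ and a vector $a$ that specifies a number of components from each grade, let $V(v,a)$ be the least failure probability of $v$ when it is assembled from exactly these components, if that is possible. The values at the leaves are immediate. As $q_v$ is nondecreasing in the failure probabilities of the children, $V(v,a)$ is found by trying all divisions of $a$ among the children and using the optimal value for each child. There are at most $(n+1)^{bG}$ divisions at a node, and each is evaluated by summing over at most $2^b$ states. All the numbers involved have polynomial length. □

## 3. Preliminaries on Perturbations of Probabilities

Let $P$ and $P'$ be probability measures on a finite set and let $0\leqslant s<1$. We call $P'$ an *$s$-perturbation* of $P$ if $P'(E)\leqslant P(E)^{1-s}$ for every event $E$. An $s$-perturbation followed by an $s'$-perturbation is an $(s+s')$-perturbation, provided that $s+s'<1$.

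A two-state unit whose failure probability changes from $q$ to $q'$ is said to have *drift* $\sigma$ if

$$q\leqslant q'\leqslant q^{1-\sigma}.$$

It then also has every larger drift below 1. For $0<q\leqslant1$ we will use the elementary inequalities

$$q+\sigma q(1-q)\leqslant q+\sigma q\ln(1/q)\leqslant q^{1-\sigma}\leqslant q+\sigma q^{1-\sigma}\ln(1/q). \tag{3.1}$$

**LEMMA 3.1.** *Let $P$ and $P'$ be the joint distributions of independent units with failure probabilities $q_j$ and $q'_j$, respectively, where unit $j$ has drift $\sigma_j$.*

(i) *If $s=\sum_j\sigma_j<1$, then $P'$ is an $s$-perturbation of $P$.*

(ii) *If $0<\theta<1$ and $\sigma_j\leqslant\theta$ for all $j$, then every event $E$ satisfies*

$$P'(E)\leqslant P(E)^{1-\theta}\exp\Big(\theta\sum_{\{j:\,q'_j\neq q_j\}}q_j^{\,1-\sigma_j/\theta}\Big).$$

*Proof.* (i) It suffices to change a single unit, with drift $\sigma$. Write $P(E)=(1-q)\alpha+q\beta$, where $\alpha$ and $\beta$ are the conditional probabilities of $E$ given the state of that unit. If $\beta\leqslant\alpha$, then $P'(E)\leqslant P(E)$. Otherwise put $\rho=\alpha/\beta$. Concavity gives

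$$P'(E)=\beta[\rho+(1-\rho)q']\leqslant\beta^{1-\sigma}[\rho+(1-\rho)q]^{1-\sigma}=P(E)^{1-\sigma}.$$

(ii) Units with $q_j\in\{0,1\}$ do not change, so the likelihood ratio $W=P'/P$ is well defined. By Hölder's inequality, $P'(E)\leqslant P(E)^{1-\theta}(\mathbb E_PW^{1/\theta})^\theta$. The expectation is a product over the units, and a changed unit contributes at most $1+q_j^{1-\sigma_j/\theta}$. □

The next lemma shows that when small probabilities are added, drifts combine in a norm of high order.

**LEMMA 3.2.** *Let $\ell\geqslant2$ and $0<\sigma\leqslant1/2$, and let $s_1,s_2>0$ satisfy $s_1^\ell+s_2^\ell\leqslant\sigma^\ell$. If $a_1,a_2\geqslant0$ and $a_1+a_2\leqslant e^{-\ell}$, then*

$$a_1^{1-s_1}+a_2^{1-s_2}\leqslant(a_1+a_2)^{1-\sigma}.$$

*Proof.* As $s_i\leqslant\sigma$, we may assume that $a_1,a_2>0$. Write $a=a_1+a_2=e^{-h}$, $w_i=a_i/a$, $\mu_i=(s_i/\sigma)^h$ and $z_i=\mu_i/w_i$. Since $h\geqslant\ell$, we have $\mu_1+\mu_2\leqslant1$. Also,

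$$a_i^{1-s_i}/a^{1-\sigma}=w_ie^{\sigma g_i},\qquad\text{where } g_i=\mu_i^{1/h}[h+\ln(1/w_i)]-h.$$

We claim that $e^{\sigma g_i}\leqslant1+\sigma(z_i-1)$. Both cases below use the inequality $h+\ln(1/y)\leqslant hy^{-1/h}$.

If $z_i\geqslant1$, take $y=\mu_i$ to get $g_i\leqslant\mu_i^{1/h}\ln z_i\leqslant\ln z_i$. The claim follows from the concavity of $z^\sigma$.

If $z_i\leqslant1$, take $y=w_i$ to get $e^{\sigma g_i}\leqslant\varphi(z_i)$, where $\varphi(z)=\exp[\sigma h(z^{1/h}-1)]$. Here $\varphi(1)=1$ and $\varphi'(1)=\sigma$, and on $(0,1]$

$$\varphi''(z)=\sigma z^{1/h-2}\varphi(z)\,(\sigma z^{1/h}+1/h-1)\leqslant0.$$

The claim follows again. Summing, we get $\sum_iw_ie^{\sigma g_i}\leqslant1+\sigma(\mu_1+\mu_2-1)\leqslant1$. □

Finally, we recall two inequalities of Hoeffding [8]. If $Z$ is a sum of $M$ independent indicator variables minus its mean, then for $\lambda,y>0$

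$$\mathbb Ee^{\lambda Z}\leqslant e^{\lambda^2M/8},\qquad \max\{P(Z\geqslant My),\,P(Z\leqslant-My)\}\leqslant e^{-2My^2}. \tag{3.2}$$

## 4. Doubling Failure Probabilities

Throughout this section a vector $x\in[0,1]^n$ is fixed. To *double* a set $D$ of positions is to replace $x_i$ by $\min\{2x_i,1\}$ for every $i\in D$. The resulting vector is denoted $x^D$. Put

$$\ell=20+5\ln b+\sqrt{\ln n},\qquad L=e^{\ell}.$$

Then

$$b\leqslant L^{1/5},\qquad2\ell\leqslant L^{1/5},\qquad\ln n\leqslant L^{2/5},\qquad n^{1/\ell}\leqslant L. \tag{4.1}$$

A module is *frail* if its failure probability under $x$ exceeds $1/L$, and *sound* otherwise. The *cells* of a module $w$ are the maximal modules in its subtree, $w$ included, that are frail or are leaves. They partition the positions of $w$, and every module of the subtree that lies strictly above a cell is sound.

We will double whole cells at random. However strongly a frail cell amplifies, its failure probability cannot grow by more than a factor of $L$. Above the cells amplification is slow, as the next lemma shows. Its induction on a power of the size follows the pattern of Boppana's bound for read-once formulas [3].

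**LEMMA 4.1.** *Let $0<\delta\leqslant L^{-17}$, and double each cell of $w$ independently with probability $\delta$. Let $q'_w$ be the expected failure probability of $w$ afterwards. Then the change from $q_w$ to $q'_w$ has drift $\delta L^{15}/b$.*

*Proof.* Primes refer to the combined experiment in which cells are selected and the states of the positions are then drawn. In this experiment the states of the cells remain independent. Put $\sigma_0=\delta b\ell L$ and $\gamma=13/\ell$. We prove by induction that every module $v$ at or above the cells, up to $w$, has drift

$$\sigma(v)=\sigma_0\,n(v)^\gamma. \tag{4.2}$$

This suffices, since (4.1) gives $\sigma(v)\leqslant\delta b\ell L^{14}\leqslant\delta L^{15}/b<0.01$.

A frail cell satisfies $q\leqslant q'\leqslant q+\delta(1-q)\leqslant q+\delta Lq(1-q)$, so by (3.1) it has drift $\delta L$. A sound leaf satisfies $q'=(1+\delta)q$, so it has drift $\delta$. Thus (4.2) holds for cells.

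Let $v$ lie strictly above the cells. Number its children so that their sizes satisfy $n_1\geqslant n_2\geqslant\cdots$, and write $\sigma_j=\sigma_0n_j^\gamma$. We call those with $j\geqslant2$ the *side children*. Put

$$\nu=\min\{n(v)-n_1,\ n(v)/2\},\qquad\theta=\sigma_0\nu^\gamma,\qquad\mu_j=n_j/\nu\quad(j\geqslant2).$$

Then $\nu\geqslant1$, $\mu_j\leqslant1$ and $\sum_{j\geqslant2}\mu_j\leqslant2$. We first show that the joint distribution $P$ of the side children undergoes an $s$-perturbation with

$$s=\theta(1+7/\ell). \tag{4.3}$$

Let $P''$ be obtained from $P$ by changing only the sound side children. For such a child, the inequality $1-e^{-y}\geqslant\frac12\min\{y,1\}$ for $y\geqslant0$ gives

$$q_j^{\,1-\sigma_j/\theta}\leqslant\exp[-\ell(1-\mu_j^\gamma)]\leqslant\max\{\mu_j^{13/2},L^{-1/2}\}\leqslant\mu_j+L^{-1/2}.$$

These bounds sum to at most 3. Lemma 3.1(ii) therefore gives $P''(E)\leqslant e^{3\theta}P(E)^{1-\theta}$. If $P(E)\leqslant L^{-1/2}$, it follows that $P''(E)\leqslant P(E)^{1-\theta(1+6/\ell)}$.

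Suppose instead that $P(E)>L^{-1/2}$. By (3.1), a sound side child that changes satisfies

$$\frac{q'_j-q_j}{1-q_j}\leqslant2\theta q_j^{0.9}\ln(1/q_j)\leqslant2\theta\ell L^{-0.9}.$$

By (4.1) these quantities sum to at most $\theta L^{-1/2}$. Hence every outcome retains at least a fraction $1-\theta L^{-1/2}$ of its probability. Applying this to the complement of $E$ and using (3.1), we get

$$P''(E)\leqslant P(E)+\theta P(E)[1-P(E)]\leqslant P(E)^{1-\theta}.$$

So $P''$ is a $\theta(1+6/\ell)$-perturbation of $P$. The frail side children are cells, and their drifts sum to at most $b\delta L=\sigma_0/\ell\leqslant\theta/\ell$. Changing them next and using Lemma 3.1(i) proves (4.3).

Now write $q_v=f+cq_1$ as in (2.2). By (4.3) and the induction hypothesis for the first child,

$$q'_v=f'+c'q'_1\leqslant f^{1-s}+(cq_1)^{1-\max\{s,\sigma_1\}}.$$

Since $2e^7<2^{12}$, the definition of $\nu$ gives $2e^7\nu^{13}\leqslant n(v)^{12}[n(v)-n_1]$. Therefore

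$$s^\ell+\max\{s,\sigma_1\}^\ell\leqslant\sigma_0^\ell\,(2e^7\nu^{13}+n_1^{13})\leqslant\sigma_0^\ell\,n(v)^{13}=\sigma(v)^\ell.$$

As $v$ is sound, Lemma 3.2 yields $q'_v\leqslant q_v^{1-\sigma(v)}$. Monotonicity gives $q'_v\geqslant q_v$, which completes the induction. □

The lemma controls an expectation. To obtain one good set of positions from it, we must deal with cells that are too large for the random selection to be concentrated.

**THEOREM 4.2.** *Let $Q(x)>0$, $0<\eta<1$ and $K=L^{20}/\eta^4$. Every set $B$ of positions has a subset $D$ with*

$$|D|\geqslant\lfloor|B|/K\rfloor\qquad\text{and}\qquad\Phi(x^D)\geqslant(1-\eta)\Phi(x).$$

*Proof.* Write $Q=Q(x)$, $\Phi=\Phi(x)$ and $d=\lfloor|B|/K\rfloor$. We may assume that $d\geqslant1$. Put $M=\lceil L^2/\eta^2\rceil$. Call a module *large* if it is frail and contains at least $d$ positions of $B$.

*Case I: there are $M$ pairwise disjoint large modules.* Let $F$ be the event that the system fails. Let $Z$ be the number of these modules that fail, minus its mean. By Jensen's inequality and (3.2),

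$$\exp\big(\mathbb E[Z\mid F]/\sqrt M\big)\leqslant Q^{-1}\,\mathbb Ee^{Z/\sqrt M}\leqslant e^{\Phi}.$$

So one of these modules, say $v$, satisfies $P(v\text{ fails}\mid F)-q_v\leqslant\Phi/\sqrt M\leqslant\eta\Phi/L$. Let $D$ consist of the positions of $B$ in $v$. Since $q_v>1/L$,

$$Q(x^D)\leqslant P(F\mid v\text{ fails})=Q\,\frac{P(v\text{ fails}\mid F)}{q_v}\leqslant Q(1+\eta\Phi)\leqslant Qe^{\eta\Phi},$$

as required.

*Case II: there are no such $M$ modules.* The minimal large modules are pairwise disjoint, so there are fewer than $M$ of them. We select a family $\mathcal A$ of disjoint modules as follows. If there is no large module, $\mathcal A$ consists of the root.

Otherwise, let $S$ be the union of the paths from the root to the minimal large modules. Say that a module *hangs* from one of these paths if it is not in $S$ and its parent is on that path. Fewer than $M$ positions belong to $S$, and all the others lie in hanging modules. As $|B|\geqslant K\geqslant2M$, the modules that hang from some one path $v_1,\dots,v_r$ contain at least $|B|/(2M)$ positions of $B$. Here $v_1$ is the root and $r\leqslant n$. Let $\mathcal A$ be the family of these modules.

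In either situation no member of $\mathcal A$ has a large module in its subtree. So each of their cells contains at most $d$ positions of $B$. Double these cells independently with probability $\delta=\eta L^{-17}$, and let $X$ be the resulting vector. With $s=\eta/L^2$, we claim that

$$\mathbb E\,Q(X)\leqslant n^sQ^{1-s}\leqslant e^{\eta/2}Q^{1-\eta}. \tag{4.4}$$

The second inequality follows from (4.1). The first is immediate from Lemma 4.1 when $\mathcal A$ consists of the root. Otherwise, write $q_{v_i}=f_i+c_iq_{v_{i+1}}$ for $i<r$ as in (2.2), and put $f_r=q_{v_r}$. Then

$$Q=\sum_{i=1}^r\tau_i,\qquad\text{where }\tau_i=c_1\cdots c_{i-1}f_i.$$

Each $f_i$ and $c_i$ is the probability of an event determined by at most $b$ disjoint modules. Each of these is either unchanged or a member of $\mathcal A$, and so has drift $s/b$ by Lemma 4.1. Lemma 3.1(i) and concavity now give $\mathbb E\,Q(X)\leqslant\sum_i\tau_i^{1-s}\leqslant r^sQ^{1-s}$, which proves (4.4).

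By Markov's inequality, the event $Q(X)\leqslant e^\eta Q^{1-\eta}$ has probability at least $1-e^{-\eta/2}\geqslant\eta/4$. Let $D$ be the set of doubled positions that lie in $B$. The mean of $|D|$ satisfies

$$\mu\geqslant\frac{\delta Kd}{2M}\geqslant\frac{Ld}{4\eta}\geqslant\frac{20d}{\eta},$$

and its variance is at most $d\mu$. By Chebyshev's inequality, $P(|D|<\mu/2)\leqslant4d/\mu\leqslant\eta/5$. Hence some outcome has both $|D|\geqslant d$ and $Q(x^D)\leqslant Q(X)\leqslant e^\eta Q^{1-\eta}$. □

## 5. Near-Optimal Assemblies

A doubled position can accept a somewhat worse component, and so it releases its own component for use elsewhere. The released components allow the others to be shifted, and the shift pays for rounding. This last device is the linear grouping that Fernandez de la Vega and Lueker [6] introduced for bin packing.

**THEOREM 5.1.** *For every assembly problem with $n$ positions, $t$ types and width $b$, and every $0<\varepsilon<1$, there is a grading with*

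$$O\big(t^5\,\varepsilon^{-4}\,b^{120}\,e^{24\sqrt{\ln n}}\big) \tag{5.1}$$

*grades whose graded problem has an assembly with failure probability at most $e^\varepsilon(Q^*)^{1-\varepsilon}$. The implied constant is absolute.*

*Proof.* Let $x$ be the vector of an optimal assembly. If $Q^*=0$, the system is operative even when all the positions with $x_i>0$ fail. It then suffices to separate the perfect components of each type from the rest. So assume that $Q^*>0$, and put

$$\Phi=\Phi(x),\qquad m=t(1+2\log_2n)(1+\log_2n),\qquad\eta=\frac{\varepsilon}{m+3},\qquad K=\frac{L^{20}}{\eta^4}.$$

We increase $x$ in at most $m+3$ operations, each of which lowers the score by at most $\eta\Phi$.

*Step 1: very small probabilities.* Call position $i$ *exceptional* if $x_i\leqslant n^{-2}$, and for such a position write $a_i=\ln(1/x_i)\in[2\ln n,\infty]$. Let $A=\Phi+2\ln(n/\eta)$. We perform three operations on the exceptional positions.

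(a) Replace $a_i$ by $\min\{a_i,A\}$. By (2.1), $Q$ increases by at most $ne^{-A}\leqslant\eta Q^*$, so the score falls by at most $\eta$.

(b) Round $a_i$ down to the nearest number $A(1-\eta/2)^k$ with $k$ a nonnegative integer. Each changed position has drift $\eta/2$ and had failure probability at most $n^{-2}$. Lemma 3.1(ii) with $\theta=\eta$ shows that the current value $Q$ becomes at most $e^\eta Q^{1-\eta}$.

(c) Replace every $a_i<\eta\Phi/n$ by 0. By (2.1), this multiplies $Q$ by at most $e^{\eta\Phi}$.

Since $A/\Phi\leqslant1+2\ln(n/\eta)$, the exceptional positions now carry $O(\eta^{-1}\ln(n/\eta))=O(K)$ distinct values.

*Step 2: releasing components.* Divide the other positions into *classes*, according to their type and to the interval $(2^{-k-1},2^{-k}]$ that contains $x_i$. There are at most $t(1+2\log_2n)$ classes. Rank the positions of each class $1,2,\dots$ in nondecreasing order of $x_i$, and give their components the same ranks. For $j\geqslant0$, *block* $j$ of the class consists of the positions with ranks in $[2^j,2^{j+1})$.

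There are at most $m$ nonempty blocks. Apply Theorem 4.2 to them one after another, each time to the current vector, and call the doubled positions *released*. The final vector $z$ satisfies

$$\Phi(z)\geqslant\Phi-(m+3)\eta\Phi=(1-\varepsilon)\Phi.$$

*Step 3: shifting.* We construct a vector $y$ with few distinct values and an assembly $x'$ such that $x'\leqslant y\leqslant z$. An exceptional position keeps its component and has $y_i=z_i$.

Consider a class with interval $(2^{-k-1},2^{-k}]$. At its released positions put $y_i=2^{-k}$, which is at most $z_i$. Divide block $j$ into runs of $g_j=1+\lfloor2^{j-1}/K\rfloor$ consecutive ranks, the last run possibly being shorter. There are at most $2K+1$ runs in the block. At an unreleased position, let $y_i$ be the value of $x$ at the first position of its run. Then $y_i\leqslant x_i=z_i$.

Now reassign the components within the class. Its unreleased positions, in order of rank, receive its best components, and its released positions receive the rest. At least $g_j-1$ released positions precede a nonempty block $j$. Indeed, $g_0=1$, and for $j\geqslant1$ block $j-1$ has $2^{j-1}$ positions. So an unreleased position of rank $\rho$ in block $j$ receives a component of rank at most $\rho-g_j+1$, and this does not exceed the first rank of its run. Hence $x'_i\leqslant y_i$ there. The same inequality holds at released positions, because every component of the class has failure probability at most $2^{-k}$.

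The number of distinct pairs (type of $i$, $y_i$) is $O(mK)=O(t^5\varepsilon^{-4}L^{20}\ln^{10}n)$. By (4.1) this is within the bound (5.1). Label each component with the least value that $y$ takes on its type and that is at least its failure probability. Let the components with a common type and label form a grade. In the graded problem, the vector of the new assembly is still at most $y$. Its failure probability is therefore at most $Q(z)\leqslant e^\varepsilon(Q^*)^{1-\varepsilon}$. □

The grading in the proof depends on an unknown optimal assembly. There are, however, few enough gradings to try them all.

**THEOREM 5.2.** *An $\varepsilon$-optimal assembly of a system with $n$ positions, $t$ types and width $b$ can be found deterministically in time*

$$\exp\left[\big(b\,t\,e^{\sqrt{\ln n}}/\varepsilon\big)^{O(1)}\right]I^{O(1)}. \tag{5.2}$$

*Proof.* Let $G$ be the bound (5.1). A grading is determined by the last component of each grade, so there are at most $(n+1)^G$ gradings with at most $G$ grades. Solve each graded problem by Proposition 2.1 and return the assembly with the smallest graded failure probability. By Theorem 5.1 it satisfies (1.1). The total time is $\exp[O(bG\ln n)]\,I^{O(1)}$. □

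In particular, the time is $\exp(n^{o(1)})I^{O(1)}$ whenever $bt/\varepsilon=n^{o(1)}$. The depth of the tree and the range of the probabilities are unrestricted.

We next allow variable sizes, as in [10]. In the *bounded-sizes problem*, each leaf of the tree is a series module with lower and upper bounds on its number of components of each type. All $n$ components must be assigned, and an empty module is always operative.

**COROLLARY 5.3.** *An $\varepsilon$-optimal assembly for a feasible bounded-sizes problem can be found in time* (5.2).

*Proof.* Fix the sizes of an optimal assembly and expand each nonempty series module into a binary tree. Absorb the empty modules, and any nodes left with fewer than two children, into the neighboring Boolean functions. The result is a system of width at most $b$ with $n$ positions, so Theorem 5.1 supplies a suitable grading. The dynamic program, run on the original tree, needs only new initial values. At a leaf $v$, the value $V(v,a)$ is the failure probability of the series connection of the components $a$, and it is defined when $a$ meets the bounds. □

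## 6. Lower Bounds

For lower bounds we need a system that amplifies a small *average* defect of its components, however unevenly they are arranged. Section 4 suggests that it should keep the failure probabilities of its intermediate modules small.

We temporarily allow *fixed elements*. These are leaves with prescribed rational failure probabilities in $(0,1/2]$ that take no part in the assignment. Given rational *targets* $a_1,\dots,a_m\in[1/6,1/2]$, define the *excess* of a vector $x\in[1/6,1/2]^m$ by

$$\Delta(x)=\frac1m\sum_{i=1}^m\ln z_i,\qquad\text{where } z_i=\frac{1+x_i/a_i}{2}\leqslant2. \tag{6.1}$$

For an integer $H\geqslant2$, an *$H$-tester* for these targets is a system with $m$ positions and some fixed elements that has the following two properties.

(T1) If $x_i=a_i$ for all $i$, its failure probability is at most $1/H$.

(T2) If $\Delta(x)\geqslant1/H$, its reliability is at most $e^{-H}$.

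**LEMMA 6.1.** *In each of the following cases there is a multiple $m$ of 6, depending only on $H$, such that any $m$ targets have an explicit $H$-tester with $O(m)$ fixed elements:*

(i) *the tester is series-parallel and $m=\exp(O(\ln^2H))$;*

(ii) *the tester is a $k$-out-of-$m$ system of series-parallel modules and $m=O(H^5)$.*

*Proof.* If the failure probabilities of independent parts sum to $y$, then the failure probability $q$ of their series connection satisfies

$$ye^{-y}\leqslant1-e^{-y}\leqslant q\leqslant y. \tag{6.2}$$

A number $\theta\leqslant1/8$ will be chosen below. For a module with failure probability $q$, we call $u=q/\theta$ its *load*.

A module of *level* 0 is formed by connecting position $i$ in parallel with a fixed element of failure probability $\theta/(2a_i)$, and connecting the result in series with one of failure probability $\theta/2$. Here $y=\theta z_i$, so

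$$\tfrac12\leqslant u\leqslant z_i\qquad\text{and}\qquad\ln u\geqslant\ln z_i-2\theta. \tag{6.3}$$

(i) Let $r$ be the least integer with $(3/2)^r\geqslant2H^3$. Put $\theta=1/(12H\cdot17^r)$ and $T=3/(4\theta)$. A module of level $k+1$ is the series connection of a fixed element of failure probability $\theta/4$ and $T$ parallel pairs of modules of level $k$. Every load is therefore at least $1/4$. If the pairs have loads $(u_j,u'_j)$, then (6.2) applies with $y=\theta U$, where

$$U=\frac14+\frac34\cdot\frac1T\sum_{j=1}^Tu_ju'_j.$$

The tester is the series connection of $1/(\theta H)=12\cdot17^r$ modules of level $r$. Thus $m=12\cdot17^r(2T)^r=\exp(O(\ln^2H))$. If $x_i=a_i$ for all $i$, then by induction the modules of every level have load at most 1, and (T1) follows.

For (T2), put $\beta_k=4\theta\cdot17^k$. We claim that a module of level $k$, with load $u$ and with excess $\Delta$ on its own positions, satisfies

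$$\ln u+\beta_ku\geqslant(3/2)^k\Delta. \tag{6.4}$$

For $k=0$ this follows from (6.3). Consider a module of level $k+1$. If $\theta U\geqslant1$, then $u\geqslant1/(2\theta)$ by (6.2). The left side of (6.4) is then at least $17^{k+1}$, which suffices because $\Delta\leqslant1$.

Suppose that $\theta U<1$. Then (6.2) gives $u\geqslant U/2$ and $\ln u\geqslant\ln U-\theta U$. Let $\bar u$ be the mean load of the $2T$ constituent modules of level $k$. Their mean excess is $\Delta$. By the concavity of the logarithm and the induction hypothesis,

$$\ln U\geqslant\frac3{4T}\sum_{j=1}^T(\ln u_j+\ln u'_j)\geqslant(3/2)^{k+1}\Delta-\tfrac32\beta_k\bar u.$$

As all loads are at least $1/4$, we have $u_ju'_j\geqslant(u_j+u'_j)/8$, and hence $U\geqslant3\bar u/16$. It follows that

$$\ln u\geqslant(3/2)^{k+1}\Delta-(8\beta_k+\theta)U\geqslant(3/2)^{k+1}\Delta-(16\beta_k+2\theta)u.$$

Since $16\beta_k+2\theta\leqslant\beta_{k+1}$, this proves (6.4).

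Finally, $\beta_r\leqslant1$, so at level $r$ the left side of (6.4) is at most $2u$. If $\Delta(x)\geqslant1/H$, the mean load at level $r$ is thus at least $H^2$. The failure probabilities of these $1/(\theta H)$ modules then sum to at least $H$, and (6.2) gives (T2).

(ii) Put $\theta=1/(4H)$ and $m=132H^5$. Take $m$ modules of level 0, and let the tester fail when the fraction of them that fail exceeds $\theta(1+1/(4H))$. In the situation of (T1) their mean load is at most 1. In that of (T2), the inequality $u\geqslant1+\ln u$ and (6.3) show that it is at least $1+1/(2H)$. In either situation, the wrong outcome requires the fraction to deviate from its mean by at least $1/(16H^2)$. By (3.2) this has probability at most $e^{-H}\leqslant1/H$. □

An instance of *Exact Cover by 3-Sets* is a nonempty family $\mathcal F$ of three-element subsets of $\{1,\dots,3N\}$, where $N\geqslant2$. The question is whether it contains $N$ pairwise disjoint members. This problem is NP-complete [7].

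**LEMMA 6.2.** *From such an instance one can construct, in time $\exp(O(\ln^2N))$, a series-parallel assembly problem with one type and no fixed elements that has the following properties.*

(i) *If there is an exact cover, then $R^*\geqslant1-2/N$.*

(ii) *If there is none, then $R^*\leqslant2/N$.*

(iii) *For every grading with fewer than $6N$ grades, the optimal reliability of the graded problem is at most $2/N$.*

*If $k$-out-of-$m$ modules are allowed, the construction takes polynomial time.*

*Proof.* Put $H=5000N^3$ and take $m$ from Lemma 6.1. For $j=1,\dots,3N$ let

$$\alpha_j=\frac{6N+j}{24N}\in\big(\tfrac14,\tfrac38\big],\qquad\alpha'_j=\frac1{16\alpha_j}\in\big[\tfrac16,\tfrac14\big).$$

For each of these $6N$ numbers there are $m/6$ *special* components with that failure probability, making $Nm$ in all. The other components are *fillers*, with failure probability $1/2$. Any two of these $6N+1$ values differ by a factor of at least $1+1/(9N)$.

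The system is a series connection of $N$ *stages*. Each stage is a parallel connection of $H$-testers, one for each member of $\mathcal F$. The tester for a triple has $m/6$ targets $\alpha_j$ and $m/6$ targets $\alpha'_j$ for each $j$ in the triple. We first analyze this system with its fixed elements, allowing an unlimited supply of fillers.

Given an exact cover, use one of its triples in each stage. The special components meet the targets of the corresponding testers exactly. By (T1), the system fails with probability at most $N/H\leqslant1/N$.

Now consider any placement of distinct components, with original or graded probabilities, whose reliability exceeds $1/N$. As $|\mathcal F|e^{-H}\leqslant1/N$, (T2) shows that every stage contains a tester with excess below $1/H$. Select one such tester in each stage. Summing over their $Nm$ positions, we have

$$\sum_i\ln z_i<\frac{Nm}{H}=\frac{m}{5000N^2}. \tag{6.5}$$

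On the other hand,

$$\ln z_i=\tfrac12\ln\frac{x_i}{a_i}+\kappa_i,\qquad\text{where }\kappa_i=-\tfrac12\ln\Big[1-\Big(\frac{x_i-a_i}{x_i+a_i}\Big)^2\Big]\geqslant0. \tag{6.6}$$

If $x_i\neq a_i$, the separation of the values gives $\kappa_i\geqslant\frac12(19N)^{-2}$. Since $\alpha_j\alpha'_j=1/16$, we have $\sum_i\ln a_i=Nm\ln(1/4)$. The logarithms of the failure probabilities of the special components have this same sum, and these are the $Nm$ best components. Hence $\sum_i\ln(x_i/a_i)\geqslant0$.

Suppose that there is no exact cover and that the probabilities are the original ones. Then two of the selected testers share an element $j$. They have $m/3$ positions with target $\alpha_j$, and only $m/6$ components have that value. So $\sum_i\kappa_i\geqslant m/(4332N^2)$, contradicting (6.5).

Suppose instead that the probabilities are graded, with fewer than $6N$ grades. Then some special value is not the largest value of any grade, so its $m/6$ components are all raised by a factor of at least $1+1/(9N)$. Grading preserves the order of the components. Hence $\sum_i\ln(x_i/a_i)\geqslant m/(60N)$, and (6.6) again contradicts (6.5).

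This proves the three assertions with $1/N$ in place of $2/N$. It remains to remove the fixed elements. Let $n_0$ be their number, and let $w$ be the least integer with $2^w\geqslant N^2mn_0$. Replace a fixed element of failure probability $\phi$ by a series connection of $k$ blocks, each consisting of $w$ new positions in parallel. Here $k$ is the least integer with $1-(1-2^{-w})^k\geqslant\phi$, and $k\leqslant2^w$ because $\phi\leqslant1/2$. Supply exactly enough fillers to occupy the enlarged system.

When it holds only fillers, the new module has failure probability between $\phi$ and $\phi+2^{-w}$. In any assembly, graded or not, at most $Nm$ of its blocks contain a special component. Each of these lowers its failure probability by at most $2^{-w}$. So this probability is always within $Nm2^{-w}$ of $\phi$. By (2.1), all the replacements together change the system reliability by at most $1/N$. The size of the final problem and the time needed to construct it are polynomial in $N$ and $m$. The two parts of Lemma 6.1 give the two time bounds. □

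The first consequence needs no complexity assumption.

**THEOREM 6.3.** *There is a constant $c>0$ with the following property. For infinitely many $n$, some series-parallel assembly problem with $n$ positions and one type has $R^*\geqslant0.99$, while each of its graded problems with at most $e^{c\sqrt{\ln n}}$ grades has optimal reliability at most $0.01$.*

*Proof.* Apply parts (i) and (iii) of Lemma 6.2 to instances with $N\geqslant200$ that have an exact cover. We have $N\leqslant n\leqslant\exp(C\ln^2N)$ for an absolute constant $C$. So $e^{c\sqrt{\ln n}}\leqslant N$ for $c=C^{-1/2}$. □

The *gap problem* is to distinguish assembly problems with $R^*\geqslant0.99$ from those with $R^*\leqslant0.01$. The reliability of a given assembly is computable in polynomial time for the systems of this section. So for them, an $\varepsilon$-optimal assembly with $\varepsilon\leqslant1/4$ decides the gap problem.

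**THEOREM 6.4.**

(i) *Assume that $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. Then for some $c>0$, the gap problem for series-parallel systems with one type has no deterministic algorithm with time $\exp(e^{c\sqrt{\ln n}})\,I^{O(1)}$.*

(ii) *Under the same assumption, the gap problem with fixed $b$ and $t$ is not NP-hard under polynomial-time reductions.*

(iii) *The gap problem is NP-hard for systems with one type that are built from $k$-out-of-$m$ modules of unrestricted width. It is also NP-hard for series-parallel systems with an unrestricted number of types.*

*Proof.* (i) By Lemma 6.2, such an algorithm would solve Exact Cover by 3-Sets in time $\exp(O(N^{c\sqrt C}))$, with $C$ as above. If one existed for every $c>0$, then NP would be contained in SUBEXP.

(ii) By Theorem 5.2 the problem is solvable in time $\exp(I^{o(1)})$. Bounds of this form are preserved by polynomial-time reductions.

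(iii) The first assertion follows from the last sentence of Lemma 6.2. For the second we reduce from Satisfiability. Take a series connection with one stage for each clause. A stage is a parallel connection of series modules, one for each occurrence of a literal in the clause. Each of these modules has one position of a type of its own, with a perfect component. For every two complementary occurrences, add a new type with one position in each of the two modules, and with two components of reliabilities 1 and 0.

If the formula is satisfiable, give the perfect components to the true literals; then $R^*=1$. Conversely, the modules of two complementary occurrences are never both operative. So $R^*>0$ implies that the formula is satisfiable. □

## 7. Discussion and Extensions

The square root in the exponent arises from the same trade-off in both bounds. A module whose failure probability exceeds $e^{-\ell}$ can be given up at a cost of a factor $e^{\ell}$. Modules that all stay below this level amplify by only $n^{O(1/\ell)}$. The product of the two factors is smallest when $\ell$ has order $\sqrt{\ln n}$. The testers of Lemma 6.1(i) operate at this scale. A $k$-out-of-$m$ module with large $m$ escapes the trade-off because it amplifies in a single step, and this accounts for the first assertion of Theorem 6.4(iii).

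We have not optimized the exponents in (5.1), and the algorithm is not proposed for practical use. For a small number $p$ of series modules, the method of [10] is both exact and faster. The present results apply when the modules contain redundancy, or when they are numerous and are connected by a system of small width.

Our upper and lower bounds agree only up to the constant that multiplies $\sqrt{\ln n}$, and we do not know its correct value. We also do not know whether Theorem 4.2 extends to the reliability of networks of bounded treewidth, which need not have small width in our sense. The proof of Theorem 5.1 uses the tree only through Theorem 4.2. Any class of monotone systems with a comparable doubling property therefore admits a comparable grading.
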